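# When End Tests Form a Nonlinear Predictive State Representation of a Stochastic System

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudary and Singh [1] proved that every deterministic dynamical system has a nonlinear predictive state representation (PSR) made of *e-tests*, each of which predicts a single future observation. They left open whether the same tests suffice for stochastic systems. We extend their theorem in two ways, without adding tests. First, the tests suffice for every *conjugate* POMDP, and the predictions then determine the belief through a Lipschitz map. This class includes all deterministic systems, all systems with permutation dynamics, full-rank sensor noise and a uniform prior, and some systems with hidden transition noise. Second, the tests suffice for every POMDP with deterministic transitions, under any sensor noise, for almost every prior. For full-rank POMDPs with a positive prior whose features can be probed by generic noisy listening, conjugacy is also necessary for uniformly continuous prediction, and can be checked in polynomial time. For general POMDPs the tests can fail, and whether they do is undecidable.

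## 1 Introduction

A predictive state representation describes the state of a controlled system by the probabilities of a few future events, called tests. Littman et al. [2] showed that a partially observable Markov decision process (POMDP) with $n$ states has a linear PSR with at most $n$ tests. Rudary and Singh [1] showed that nonlinear PSRs can do much better. Building on Rivest and Schapire [3], they used e-tests, which ignore every observation but the last. Their main theorem says that a maximal linearly independent set $Q_V$ of e-tests is a PSR for any deterministic system. This set can be exponentially smaller than any POMDP for the system.

Their theorem assumes determinism in three places: the start state, the observations and the transitions. They left the general case open. The difficulty is that e-tests report only marginal distributions of future observations, while a PSR must determine the joint distribution.

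We show that each of the three assumptions can be relaxed. The e-test predictions are the mean parameters of an exponential family on the hidden states, and we give an exact algebraic condition for a Bayesian update to preserve that family. Systems that start in the family and meet the condition are called conjugate. For them $Q_V$ is a PSR with Lipschitz prediction functions (Theorem 1). This contains both theorems of [1], and it gives exponential compression in systems that are noisy in all three places. If continuity is not required, deterministic transitions alone are enough for almost every prior (Theorem 2).

We also find the limits of e-tests. For probeable full-rank systems with a positive prior, conjugacy is necessary for uniformly continuous prediction, and no set of tests with this property is smaller than $|Q_V|-1$ (Theorem 3). For unrestricted POMDPs the open question has a negative answer, and no algorithm can identify the systems on which e-tests work (Theorem 4).

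We begin by reviewing the models. We then develop the algebraic condition, prove the positive results, establish their limits, and work through examples.

## 2 Models of Dynamical Systems

**POMDPs** A POMDP has a set $\mathcal S$ of $n$ hidden states, finite sets of actions and observations, and a prior $b_0$. Beliefs are row vectors. The entry $M^{ao}_{rs}$ is the probability that action $a$ in state $r$ leads to state $s$ and observation $o$. The transition matrix is $T^a=\sum_oM^{ao}$. The usual form $M^{ao}=T^aO^{a,o}$, with $O^{a,o}$ diagonal, is a special case.

For a sequence $h$ of action-observation pairs, $M^h$ is the product of the corresponding matrices. The belief after a history $h$ of positive probability is
$$b(h)=\frac{b_0M^h}{b_0M^h\mathbf 1}.$$
We call these beliefs *reachable* and write $K$ for the closure of the set they form. The system is *deterministic* if $b_0$ and all the $M^{ao}$ have entries in $\{0,1\}$.

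**PSRs** An *s-test* $t=a^1o^1\cdots a^ko^k$ has outcome vector $u(t)=M^t\mathbf 1$ and prediction $p(t|h)=b(h)u(t)$. Let $U$ be the matrix of all these outcome vectors. The POMDP has *full rank* if $U$ has rank $n$.

A finite set $Q$ of tests is a PSR if every s-test $t$ has a function $f_t$ with $p(t|h)=f_t(p(Q|h))$ for all $h$. There are only countably many histories, so this definition allows information to be hidden in remote digits of a prediction. We call the PSR *stable* if each $f_t$ is uniformly continuous on the reachable prediction vectors. Taking limits shows that, if $Q$ is stable,
$$b,b'\in K\text{ give the same predictions for }Q\quad\Longrightarrow\quad bU=b'U. \tag{1}$$

**E-tests** An *e-test* $e=a^1\cdots a^ko^k$ has outcome vector
$$v(e)=T^{a^1}\cdots T^{a^{k-1}}M^{a^ko^k}\mathbf 1$$
and prediction $b(h)v(e)$. Let $V$ be the matrix of these vectors and $W$ their span. Then $\mathbf 1\in W$ and $T^aW\subseteq W$ for every $a$.

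Let $Q_V$ be a set of e-tests whose outcome vectors form a basis of $W$. Write $d=|Q_V|$, and let $X$ be the $n\times d$ matrix of this basis, so that $p(Q_V|h)=b(h)X$. A PSR made of e-tests is an *EPSR*.

**Lemma 1** (Rudary and Singh [1]) *Every e-test prediction is a linear function of $p(Q_V|h)$. If $d=n$, then $Q_V$ is a linear EPSR. If the system is deterministic, then $Q_V$ is an EPSR.*

## 3 Beliefs that e-tests determine

Many beliefs share a prediction vector, so we need a rule for choosing among them. We use minimum relative entropy.

### 3.1 Decoding a prediction vector

A *face* is a nonempty set $F=\{s:w(s)=0\}$, where $w\in W$ is nonnegative. In particular, $\mathcal S$ is a face. Fix a positive vector $\mu$. Let $\mathcal E_\mu(F)$ be the set of distributions that vanish off $F$ and equal $\mu(s)e^{w(s)}$ on $F$, for some $w\in W$. Let $\mathcal E_\mu$ be the union of these sets over all faces.

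The vectors $bX$, as $b$ ranges over all distributions, form a polytope $\Delta_X$. It has dimension $d-1$, because $X$ has rank $d$ and $\mathbf 1\in W$.

**Lemma 2** (Barndorff-Nielsen [4]; see also [5]) *The set $\mathcal E_\mu$ is the closure of $\mathcal E_\mu(\mathcal S)$. For each $y\in\Delta_X$ there is exactly one $q\in\mathcal E_\mu$ with $qX=y$. It minimizes $\sum_sq(s)\log(q(s)/\mu(s))$ among the distributions with $qX=y$.*

We write $\Psi_\mu(y)$ for this distribution. The next lemma follows from a classical identity for weighted least squares [6]. The stability of such maps is studied more generally in [7].

**Lemma 3** *Let $\kappa$ be the largest absolute row sum of $X_J^{-1}$, over all invertible $d\times d$ submatrices $X_J$ of $X$. Then for all $y,y'\in\Delta_X$,*
$$\|\Psi_\mu(y)-\Psi_\mu(y')\|_1\le\kappa\|y-y'\|_1.$$

**Proof** By Lemma 2 it is enough to compare $q,q'\in\mathcal E_\mu(\mathcal S)$. Let $y_\lambda=((1-\lambda)q+\lambda q')X$ and $q_\lambda=\Psi_\mu(y_\lambda)$ for $\lambda\in[0,1]$. The mixture of $q$ and $q'$ is positive, so it gives a positive mean to every nonzero nonnegative $w\in W$. The same is then true of $q_\lambda$, so the face on which $q_\lambda$ is supported is $\mathcal S$.

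The map that sends $\theta$ to $(\mu e^{X\theta})X$ has the invertible Jacobian $X^TDX$, where $D=\operatorname{diag}(\mu e^{X\theta})$. By the inverse function theorem and the uniqueness in Lemma 2, $q_\lambda$ is differentiable, with
$$\dot q_\lambda=\dot y_\lambda(X^TDX)^{-1}X^TD.$$
Cramer's rule and the Cauchy–Binet formula give
$$(X^TDX)^{-1}X^TD=\sum_J\pi_JX_J^{-1}I_J.$$
Here $I_J$ consists of the rows $J$ of the identity matrix, and the weights $\pi_J\propto\det(X_J)^2\prod_{s\in J}D_{ss}$ sum to one. Hence $\|\dot q_\lambda\|_1\le\kappa\|\dot y_\lambda\|_1$. Integrating over $\lambda$ finishes the proof. □

### 3.2 Updates that preserve the family

Suppose that $W$ has a basis $\phi_1,\dots,\phi_d$ of 0/1 vectors, which we call *features*. They need not be outcome vectors themselves. For a nonnegative matrix $M$, a face $F$ and a state $s$, define the polynomial
$$P_s(z_1,\dots,z_d)=\frac1{\mu(s)}\sum_{r\in F}\mu(r)M_{rs}\prod_{i=1}^dz_i^{\phi_i(r)}.$$
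Let $F'=\{s:P_s\ne0\}$ be the set of possible successors of $F$, and let $W|_{F'}$ be the space of restrictions of $W$ to $F'$.

For each $i$, write $P_s=P_s^{i0}+z_iP_s^{i1}$, where neither part involves $z_i$. Put $s,s'\in F'$ in the same *$i$-class* if
$$P_s^{i0}P_{s'}^{i1}=P_s^{i1}P_{s'}^{i0}.$$
This says that arriving in $s$ and arriving in $s'$ imply the same odds for the previous value of feature $i$, at every belief in $\mathcal E_\mu(F)$.

We say that $M$ *passes at $F$* if $F'$ is empty or the following three conditions hold.

- **(C1)** $F'$ is a face.
- **(C2)** The vector $(\log P_s(1,\dots,1))_{s\in F'}$ lies in $W|_{F'}$.
- **(C3)** For every $i$, the indicator of every $i$-class lies in $W|_{F'}$.

**Lemma 4** *A matrix $M$ passes at a face $F$ if and only if, for every $q\in\mathcal E_\mu(F)$, the vector $qM$ is zero or a positive multiple of a member of $\mathcal E_\mu$. If $M$ passes at $\mathcal S$, it passes at every face.*

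**Proof** The case $F'=\emptyset$ is immediate, so assume otherwise. Up to scale, the members of $\mathcal E_\mu(F)$ are the vectors equal to $\mu(r)\prod_iz_i^{\phi_i(r)}$ on $F$, with all $z_i>0$. For such a vector, $(qM)(s)=\mu(s)P_s(z)$, which has support $F'$. Since $\mathbf 1\in W$, scale does not matter. The stated property is therefore equivalent to (C1) together with
$$(\log P_s(z))_{s\in F'}\in W|_{F'}\quad\text{for all }z>0. \tag{2}$$

Condition (2) holds exactly when it holds at $z=(1,\dots,1)$, which is (C2), and all partial derivatives of its left side lie in $W|_{F'}$. The derivative in $z_i$ is
$$\sum_\Gamma\frac{\mathbf 1_\Gamma}{z_i+\rho_\Gamma}. \tag{3}$$
The sum is over the $i$-classes $\Gamma$ on which $P_s^{i1}\neq0$, and $\rho_\Gamma$ is the common value of $P_s^{i0}/P_s^{i1}$ on $\Gamma$. So (C3) implies that (3) lies in $W|_{F'}$.

Conversely, suppose that (3) always lies in $W|_{F'}$. The $\rho_\Gamma$ are distinct rational functions of the variables other than $z_i$. Fix positive values of those variables at which the $\rho_\Gamma$ take distinct values. The functions $1/(z_i+\rho_\Gamma)$ of $z_i>0$ are then linearly independent. Any linear functional that vanishes on $W|_{F'}$ must therefore vanish on each $\mathbf 1_\Gamma$ in (3), so these indicators lie in $W|_{F'}$. There is at most one other class, and its indicator is $\mathbf 1$ minus their sum. This gives (C3).

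For the last claim, approximate any $q\in\mathcal E_\mu$ with $qM\ne0$ by members of $\mathcal E_\mu(\mathcal S)$, and use the fact that $\mathcal E_\mu$ is closed. □

We call a POMDP *conjugate* if $W$ has a 0/1 basis and, for some positive $\mu$,

- $b_0\in\mathcal E_\mu$, and
- every $M^{ao}$ passes at the support of every reachable belief.

These supports arise from the support of $b_0$ by the steps $F\mapsto F'$, so they are faces by (C1), and there are finitely many. By Lemma 4, it is enough to pass at $\mathcal S$.

## 4 A Nonlinear PSR for Stochastic Dynamical Systems

A POMDP has *full-rank sensor noise* if $M^{ao}=T^aO^{a,o}$ with $O^{a,o}_{ss}=\Lambda^a(g_a(s),o)$, where $g_a$ is a deterministic reading of the state and $\Lambda^a$ is a stochastic matrix with linearly independent rows. A noiseless sensor has this form. So does any binary reading that is reported wrongly with probability below $1/2$.

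**Theorem 1** *For every conjugate POMDP, $Q_V$ is a stable EPSR. More precisely,*
$$b(h)=\Psi_\mu(p(Q_V|h))$$
*for every history, and every $f_t$ can be taken $\kappa$-Lipschitz in the $\ell_1$ norm. Some $d-1$ of the tests already form a stable EPSR. The following systems are conjugate:*

*(a) deterministic systems, after states with equal rows of $V$ are merged;*

*(b) systems with $d=n$;*

*(c) systems in which every $T^a$ is a permutation matrix, the sensor noise has full rank, and the prior is uniform.*

*In case (c), $d$ is the same as for the noiseless sensor.*

**Proof** By Lemma 4 and induction on the length of $h$, every $b(h)$ lies in $\mathcal E_\mu$. Lemma 2 then gives $b(h)=\Psi_\mu(b(h)X)$. Set $f_t(y)=\Psi_\mu(y)u(t)$. The entries of $u(t)$ lie in $[0,1]$, so Lemma 3 gives the Lipschitz bound.

Write $\mathbf 1=Xc$. Then $p(Q_V|h)c=1$ for all $h$. Any one test with a nonzero coefficient in $c$ is thus an affine function of the others and can be dropped.

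(a) Two states with equal rows of $V$ emit the same observation under each action and move to states with equal rows. Merging them changes neither the predictions nor the possible choices of $Q_V$. All outcome vectors are 0/1, so $W$ has a 0/1 basis. After merging, each singleton $\{s\}$ is a face: the function $\sum_i|\phi_i-\phi_i(s)|$ is in $W$, since each term is $\phi_i$ or $\mathbf 1-\phi_i$, and it vanishes only at $s$. Every reachable support is a singleton, where (C2) and (C3) hold trivially.

(b) Here $W=\mathbb R^n$. The standard basis is a 0/1 basis, every nonempty set is a face, and every distribution lies in $\mathcal E_\mu$. All the conditions hold.

(c) Since $\Lambda^a$ has independent rows, the vectors $O^{a,o}\mathbf 1$, as $o$ varies, span the same space as the indicators $\mathbf 1_{g_a=j}$. So $W$ is spanned by the 0/1 vectors
$$T^{a^1}\cdots T^{a^k}\mathbf 1_{g_{a^k}=j},$$
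which do not depend on the noise. Each $T^a$ is invertible and maps $W$ into $W$, so its inverse also preserves $W$. In particular, $\mathbf 1_{g_a=j}\in W$. Hence every function of $g_a$ is in $W$.

Take $\mu=\mathbf 1$, so that $b_0\in\mathcal E_\mu$. If $q=e^w$ with $w\in W$, then $qT^a=e^{w'}$ with $w'=(T^a)^{-1}w\in W$. Multiplying by $O^{a,o}$ restricts the support to the set where $\Lambda^a(g_a(s),o)>0$. If nonempty, this set is a face, because the indicator of its complement is a function of $g_a$. On this set the logarithm changes by a function of $g_a$. By Lemma 4, $M^{ao}$ passes at $\mathcal S$. □

Cases (b) and (a) recover the two sufficiency statements of Lemma 1. Section 6 gives conjugate systems with hidden transition noise that fall under none of the three cases.

**Update Function:** With $y=p(Q_V|h)$,
$$p(Q_V|hao)=\frac{\Psi_\mu(y)M^{ao}X}{\Psi_\mu(y)M^{ao}\mathbf 1}.$$
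In the deterministic case treated in [1] the update is linear. With noise it is in general nonlinear as well.

### 4.1 Exponential families and e-tests

Conjugate families are a classical source of finite-dimensional filters. Runggaldier and Spizzichino [8] give sufficient conditions for their existence, and Ferrante and Runggaldier [9] study necessary ones. Wingate and Singh [10] brought exponential families to PSRs by taking such a distribution over future observations as their model. Here the POMDP is given, the family is determined by its own e-tests and a base measure, and we prove when the representation is exact. Boyen and Koller [11] also summarize beliefs by marginals, but as an approximation.

For distributions over permutations, the exponential form of the belief is used by Schumitsch et al. [12], and Jiang et al. [13] study conversion between that form and marginals. Case (c) applies this idea to arbitrary permutation dynamics. Lemma 4 is related to the classification of invertible linear symmetries of toric varieties by Bruns and Gubeladze [14]. Our matrices may be singular, and our proof does not use that classification.

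Low-dimensional predictive states can also be identified from $2p+1$ random features of the future, where $p$ is their dimension, as Wieck-Sosa and Shalizi [15] show. Our results concern the specific tests of [1].

### 4.2 Almost Every Prior

We now drop the requirement of stability. The prior then hardly matters, and with deterministic transitions neither do reversibility or the form of the noise. Note that $Q_V$ does not depend on the prior.

**Theorem 2** *Suppose that either*

*(a) every $T^a$ has entries in $\{0,1\}$, with arbitrary observation probabilities; or*

*(b) $V$ has distinct rows, $W$ has a 0/1 basis, and for some $\mu$ every $M^{ao}$ passes at $\mathcal S$.*

*Then for every nonempty $B\subseteq\mathcal S$, the set $Q_V$ is an EPSR for almost every prior with support $B$. If $B$ is a singleton, this holds for the one such prior.*

**Proof** We first establish the following property in both cases.

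> (H) If two beliefs are reachable from point masses, possibly different ones, and have the same e-test predictions, then they have the same s-test predictions.

In case (a), point masses remain point masses. From a known state, the actions determine the state sequence and the observations are independent. As in [1], the prediction of $a^1o^1\cdots a^ko^k$ is then the product of the predictions of the e-tests $a^1\cdots a^jo^j$. In case (b), singletons are faces, as in the proof of Theorem 1(a). All the beliefs in question therefore lie in $\mathcal E_\mu$, and Lemma 2 applies.

For each $h$, consider the linear functions of $b\in\mathbb R^B$
$$\ell_h(b)=bM^h\mathbf 1,\qquad \xi_h(b)=bM^hX.$$
Under a prior with support $B$, the history $h$ is possible exactly when $\ell_h$ is not identically zero. Two possible histories $h,h'$ have the same e-test predictions exactly when
$$\ell_{h'}\xi_h-\ell_h\xi_{h'}=0 \tag{4}$$
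at the prior. If (4) is not an identity, the priors that satisfy it form a null set, because its coordinates are homogeneous polynomials. This set is empty when $|B|=1$. Discard these countably many null sets. It remains to show that $h$ and $h'$ have the same s-test predictions whenever (4) is an identity.

Suppose first that $\ell_{h'}=c\,\ell_h$, necessarily with $c>0$. Then $\xi_{h'}=c\,\xi_h$. From each $s\in B$, either both histories are impossible or they lead to beliefs with equal e-test predictions. By (H), row $s$ of $M^{h'}U$ is $c$ times row $s$ of $M^hU$. Averaging over the prior and normalizing gives $b(h')U=b(h)U$.

Suppose instead that $\ell_h$ and $\ell_{h'}$ are not proportional. Then $\ell_h$ divides each coordinate of $\xi_h$. So $\xi_h=\ell_hy$ for a constant vector $y$, and (4) gives $\xi_{h'}=\ell_{h'}y$. Every belief reached by $h$ or $h'$ from a point mass in $B$ thus has e-test predictions $y$. By (H), these beliefs all have the same s-test predictions. Both $b(h)$ and $b(h')$ are mixtures of them, so again $b(h')U=b(h)U$. □

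The main theorem of [1] is the case of (a) with $|B|=1$ and a noiseless sensor.

The word "almost" cannot be removed. Take two bits, an action that reads each bit, and a silent action that copies the first bit onto the second. Here $W$ consists of the affine functions of the bits. Under the uniform prior, copying changes no e-test prediction. Yet it raises the probability of reading 1 from both bits from $1/4$ to $1/2$.

## 5 The Limits of e-tests

### 5.1 Conjugacy is Necessary when Features can be Probed

A *move* is an action whose transition matrix is a permutation and which has an observation that is possible from every state. Let $G$ be the group generated by the transition matrices of the moves.

A *listening action* for a 0/1 vector $\psi$ leaves the state unchanged and emits one of two observations. The first has probability $\alpha$ where $\psi=0$ and $\beta$ where $\psi=1$, with $0<\alpha<\beta<1$. We require that
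$$\lambda_1=\log\frac\beta\alpha\qquad\text{and}\qquad\lambda_0=\log\frac{1-\alpha}{1-\beta}$$
have an irrational ratio. This holds for almost all $(\alpha,\beta)$, and for example for $(1/4,1/2)$.

A POMDP is *probeable* if $W$ is spanned by $\mathbf 1$ and the vectors $\Pi\psi$, where $\Pi\in G$ and $\psi$ has a listening action. Its other actions may have arbitrary stochastic transitions and observations.

**Theorem 3** *Consider a probeable POMDP with full rank and a positive prior.*

*(a) The following are equivalent: $Q_V$ is a stable EPSR; the POMDP is conjugate; every $M^{ao}$ passes at $\mathcal S$ with $\mu=b_0$.*

*(b) For rational parameters, this can be decided in time polynomial in the size of the POMDP.*

*(c) Every stable PSR made of s-tests or e-tests has at least $d-1$ tests. So when (a) holds, the minimum is exactly $d-1$.*

**Proof** We first show that $K$ contains a whole exponential family. Up to normalization, listening for $\psi$ multiplies the belief by $e^{\lambda_1\psi}$ or by $e^{-\lambda_0\psi}$. Repeated listening multiplies it by $e^{\theta\psi}$, where $\theta$ can be any number $i\lambda_1-j\lambda_0$ with integers $i,j\ge0$. These numbers are dense in $\mathbb R$.

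Choose $\Pi_1\psi_1,\dots,\Pi_m\psi_m$ that span $W$ together with $\mathbf 1$. For each $j$ in turn, perform moves with product $\Pi_j$, listen repeatedly for $\psi_j$, and perform moves with product $\Pi_j^{-1}$. The last step is possible because $G$ is finite. During the moves, fix observations that are possible from every state. The matrix of the resulting history is proportional to
$$\prod_jD_j\Pi_j\operatorname{diag}(e^{\theta_j\psi_j})\Pi_j^{-1}D_j'=D\operatorname{diag}\Big(e^{\sum_j\theta_j\Pi_j\psi_j}\Big).$$
Here $D_j$, $D'_j$ and $D$ are positive diagonal matrices that do not depend on the $\theta_j$. Since $K$ is closed, $K\supseteq\mathcal E_\nu$ with $\nu=b_0D$.

(a) Suppose that $Q_V$ is stable. By (1) and full rank, the map $b\mapsto bX$ is injective on $K$. By Lemma 2, it already maps $\mathcal E_\nu$ onto $\Delta_X$. Hence $K=\mathcal E_\nu$. As $b_0\in K$ is positive, $\mathcal E_\nu=\mathcal E_{b_0}$.

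By continuity, $K$ is closed under every Bayesian update that is defined. Lemma 4 then shows that every $M^{ao}$ passes at $\mathcal S$ with $\mu=b_0$. This implies conjugacy, which implies stability by Theorem 1.

(b) To find a 0/1 basis, start from $\mathbf 1$ and the vectors $\psi$, and keep adding images under moves while they increase the span. There are at most $n$ additions. Condition (C1) is a linear program. Each $P_s$ has at most $n$ terms, so the $i$-classes can be found by multiplying out polynomials. Condition (C3) is then linear algebra.

For (C2), factor refinement [16] finds in polynomial time pairwise coprime integers $N_j>1$ and integer exponents $e_j(s)$ with
$$P_s(1,\dots,1)=\prod_jN_j^{e_j(s)}.$$
The numbers $\log N_j$ are linearly independent over $\mathbb Q$, and $W|_{F'}$ is defined by rational equations. So (C2) holds exactly when every vector $e_j$ lies in $W|_{F'}$.

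(c) Let $Q$ be a stable PSR. By (1) and full rank, its predictions are a continuous injective function on $K$. Composing with $\Psi_\nu$ gives a continuous injection of the $(d-1)$-dimensional polytope $\Delta_X$ into $\mathbb R^{|Q|}$. Invariance of domain gives $|Q|\ge d-1$. Theorem 1 supplies the matching upper bound. □

### 5.2 The General Case is Undecidable

A probabilistic automaton has an initial distribution, a stochastic matrix for each letter, and a set of accepting states. Let $A(\omega)$ be its probability of accepting the word $\omega$. Given a rational automaton and a rational $\tau\in(0,1)$, two problems are known to be undecidable:

- whether $A(\omega)=\tau$ for some $\omega$ (see [17]);
- whether $\tau$ is *isolated*, meaning that $\inf_\omega|A(\omega)-\tau|>0$ [18].

**Theorem 4** *There is a three-state POMDP for which $Q_V$ is not a PSR under any prior. For POMDPs with rational parameters, it is undecidable whether $Q_V$ is a PSR, and undecidable whether it is a stable PSR.*

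**Proof** Let $c_x$ be a state representing a coin with bias $x$. The action *toss* leaves a coin unchanged and reports heads or tails. All other actions below report a blank.

For the first claim, take the states $c_0,c_{1/2},c_1$. One action resets the state to $c_{1/2}$. Another resets it to $c_0$ or $c_1$ with equal probability. Every e-test outcome vector is affine in the bias, so the two resets give the same e-test predictions. They give probabilities $1/4$ and $1/2$ to two consecutive heads.

For the other claims, add the coins $c_0,c_\tau,c_1$ to the states of an automaton, and keep its initial distribution. The actions are the letters, *stop*, *skip* and *toss*. On the automaton's states:

- the letters act as in the automaton;
- *stop* sends accepting states to $c_1$ and the others to $c_0$;
- *skip* sends every state to $c_\tau$;
- *toss* does nothing and reports a blank.

No action changes a coin. The reachable beliefs are of three types:

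1. the automaton's distribution after a word $\omega$;
2. mixtures of $c_0$ and $c_1$, in which $c_1$ has weight $A(\omega)$ for an arbitrary word $\omega$, or weight 0 or 1;
3. the point mass on $c_\tau$.

Within each type, every s-test prediction is an affine function of $p(Q_V|h)$. This is trivial for type 3. For type 2, the weight of $c_1$ is the prediction of the e-test (*toss*, heads). For type 1, an s-test has a constant prediction unless it leaves the automaton by *stop*, after some letters $\omega'$. In that case its prediction is affine in $A(\omega\omega')$, which is the prediction of the e-test ($\omega'$, *stop*, *toss*, heads).

The e-test (*toss*, blank) keeps the prediction vectors of type 1 at a positive distance from the others. On the coins, $p(Q_V|h)$ is an injective affine function of the mean bias. So a type 2 belief with weight $x$ has a prediction vector at distance proportional to $|x-\tau|$ from that of type 3. The two beliefs give probabilities $x$ and $\tau^2$ to two consecutive heads, and $\tau\ne\tau^2$.

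It follows that $Q_V$ is a PSR exactly when no word has $A(\omega)=\tau$. It is a stable PSR exactly when $\tau$ is isolated. □

Thus no computable criterion can extend Theorem 3(a) to all POMDPs.

## 6 Example Systems

For lower bounds we use the matrix of predictions $p(t|h)$, with one row per history and one column per s-test. Its rank is at most the size of any linear PSR and of any POMDP for the system. It is also at most the rank of $U$.

### 6.1 Exponential Compression Survives Noise

We add noise to the rotate register of [1, 3]. The state consists of $k\ge2$ bits, initially uniform. The actions `R` and `L` rotate the register, `Stay` does nothing, and `Flip` inverts the leftmost bit but fails silently with probability $\epsilon<1$. After each action, every bit is inverted independently with probability $\eta<1/2$. The sensor then reports 1 with probability $\beta$ if the leftmost bit is 1, and $\alpha$ otherwise, where $0<\alpha<\beta<1$.

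Every $T^a$ preserves the affine functions of the bits, and rotations bring each bit into view. So $W$ is the space of these functions and $d=k+1$. The family $\mathcal E_{\mathbf 1}$ consists of the product distributions, which every update preserves. The system is conjugate, and $Q_V$ is a stable EPSR. Table 1 gives the update in terms of the marginals $m_i$ of the bits, which are affine functions of $p(Q_V|h)$.

Table 1: Update for the noisy rotate register. The action is applied first, then the bit noise, then the observation.

| event | update |
|---|---|
| `R` or `L` | rotate $(m_1,\dots,m_k)$ |
| `Flip` | $m_1\leftarrow\epsilon m_1+(1-\epsilon)(1-m_1)$ |
| bit noise | $m_i\leftarrow\eta+(1-2\eta)m_i$ for all $i$ |
| observe 1 | $m_1\leftarrow\beta m_1/(\beta m_1+\alpha(1-m_1))$ |
| observe 0 | as for 1, with $1-\alpha$ and $1-\beta$ |

Now consider histories and s-tests that each consist of $k$ right rotations. Each bit is read once in the history and once in the test. The two readings have covariance $(\beta-\alpha)^2(1-2\eta)^k/4\neq0$, and different bits are independent. The prediction matrix is therefore the $k$-th Kronecker power of an invertible $2\times2$ matrix. Every linear PSR and every POMDP for this system has size at least $2^k$.

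If $\eta=0$ and $\lambda_1/\lambda_0$ is irrational, then `Stay` is a listening action and the system is probeable. Theorem 3 then has three consequences.

- **The size is optimal.** The smallest stable PSR has exactly $k$ tests.
- **Unreliable rotations destroy stability.** Add an action that rotates with probability $1/2$ and otherwise does nothing. The space $W$ is unchanged. But the point mass on $10\cdots0$ is sent to a mixture of two states that differ in two bits, which is not a product. So $Q_V$ is no longer a stable EPSR.
- **Theorem 2 cannot promise stability.** Take $\epsilon=0$ and any positive prior. Stability requires $\Pi\log b_0-\log b_0\in W$ for each action's permutation $\Pi$, and hence for all $\Pi\in G$. Since $G$ is transitive, averaging over $G$ gives $\log b_0\in W$. So stability holds only for product priors, although $Q_V$ is an EPSR for almost every prior.

### 6.2 Beliefs Need Not Factor

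Our second system is a window of $k\ge2$ bits, initially uniform. A silent action discards the leftmost bit, shifts the others left, and appends a hidden new bit. The new bit differs from its neighbor with probability $\epsilon\in(0,1)$. There is a listening action for each bit and for the parity of each adjacent pair.

The space $W$ is spanned by the functions of adjacent pairs, so $d=2k$. The family $\mathcal E_{\mathbf 1}(\mathcal S)$ consists of the positive Markov chains along the window, not necessarily homogeneous. Shifting and listening both preserve it, so the system is conjugate. Histories and tests that listen once to each bit again give a prediction matrix of rank $2^k$. By Theorem 3, the smallest stable PSR has exactly $2k-1$ tests.

Finally, take a uniformly shuffled deck of $k\ge2$ cards. The actions rotate the deck or swap its top two cards, and the top card is seen through an invertible stochastic matrix $\Lambda$. Theorem 1(c) applies. The space $W$ is spanned by the indicators that a given card is in a given position, so $d=(k-1)^2+1$.

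Histories and tests consisting of $k$ rotations have joint probability matrix $ZZ^T/k!$, where the $k!$ columns of $Z$ are distinct rows of $\Lambda^{\otimes k}$. These columns are independent, so every linear PSR for the deck needs $k!$ tests.

## 7 Conclusions and Future Work

The e-tests of [1] form a PSR well beyond deterministic systems. They form a stable PSR for every conjugate POMDP, and a PSR for almost every prior whenever the transitions are deterministic. For probeable full-rank systems with a positive prior, we have characterized their stability and shown that, when stable, they are within one test of optimal. For general POMDPs they can fail, and their success is undecidable.

These results bound the size of the state, not the cost of using it. Evaluating $\Psi_\mu$ directly takes a convex program in $n$ variables, and we have not bounded $\kappa$ by a polynomial in $d$. Two natural next problems are to identify the conjugate systems whose updates take time polynomial in $d$, and to learn such systems from data.

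### References

[1] M. R. Rudary and S. Singh. A nonlinear predictive state representation. In *Advances in Neural Information Processing Systems 16*, 2003.

[2] M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*, 2001.

[3] R. L. Rivest and R. E. Schapire. Diversity-based inference of finite automata. *Journal of the ACM*, 41(3):555–589, 1994.

[4] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[5] I. Csiszár and P. C. Shields. Information theory and statistics: A tutorial. *Foundations and Trends in Communications and Information Theory*, 1(4), 2004.

[6] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

[7] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. In *Conference on Learning Theory*, 2019.

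[8] W. J. Runggaldier and F. Spizzichino. Sufficient conditions for finite dimensionality of filters in discrete time: A Laplace transform-based approach. *Bernoulli*, 7(2):211–221, 2001.

[9] M. Ferrante and W. J. Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. *Systems & Control Letters*, 14, 1990.

[10] D. Wingate and S. Singh. Exponential family predictive representations of state. In *Advances in Neural Information Processing Systems 20*, 2007.

[11] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 1998.

[12] B. Schumitsch, S. Thrun, G. Bradski, and K. Olukotun. The information-form data association filter. In *Advances in Neural Information Processing Systems 18*, 2005.

[13] X. Jiang, J. Huang, and L. Guibas. Fourier-information duality in the identity management problem. In *ECML PKDD*, pages 97–113, 2011.

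[14] W. Bruns and J. Gubeladze. Polytopal linear groups. *Journal of Algebra*, 218, 1999.

[15] M. Wieck-Sosa and C. R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524, 2026.

[16] E. Bach, J. Driscoll, and J. Shallit. Factor refinement. *Journal of Algorithms*, 15(2), 1993.

[17] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In *ICALP*, 2010.

[18] A. Bertoni, G. Mauri, and M. Torelli. Some recursively unsolvable problems relating to isolated cutpoints in probabilistic automata. In *ICALP*, 1977.
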